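# One Undecoded Bit Makes RL with Exogenous Distractors Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning for reinforcement learning (RL) tries to keep the information that matters for a task and discard the rest. When observation noise is independent across time and the latent state space is small, a decoder class that can express the task-relevant state suffices for sample-efficient learning. We show that this fails, for every algorithm, once the noise is temporally correlated. We construct Exogenous Block MDPs (EX-BMDPs) with two actions and known latent dynamics in which the decoder class $\Phi$ recovers the entire endogenous state except for one bit. The recovered part contains an exact bisimulation, so the missing bit is irrelevant for control. The horizon and the number of endogenous states are quasi-polynomial in $\log|\Phi|$, yet learning requires $|\Phi|^{1-o(1)}$ episodes. This rules out even quasi-polynomial sample complexity. The proof recursively builds exponentially many decoy states that share one small memory and respond to actions as the true state does.

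## 1 Introduction

An agent with a camera sees far more than it needs. A common response is to learn an encoder whose output predicts the reward and its own next value, and then to act on that output (Gelada et al., 2019; Zhang et al., 2021). Such a representation is called a bisimulation (Givan et al., 2003). It supports optimal control, and it is free to drop everything else in the image.

Efroni et al. (2022a) introduced the EX-BMDP to study distractors that are correlated in time. The latent state has a small *endogenous* part, which the agent can influence, and an arbitrarily large *exogenous* part, which it cannot. They asked how to learn with a sample size governed by the endogenous part alone. They solved the near-deterministic case and showed that several standard methods fail. Those failures concern particular algorithms, and leave open whether exogenous noise makes the problem itself harder.

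As an example, consider a robot crossing a warehouse. Its position determines the reward, and a video playing on the wall is exogenous. The robot may also nudge a loose cable as it passes. The cable is endogenous but has no bearing on the task, so one would expect that the encoder need not be able to see it. This leads to our question:

*Under temporally correlated noise, is a representation that suffices for control also sufficient for learning?*

We show that it is not, even when the overlooked information is a single bit. For infinitely many $m$, we give EX-BMDPs with $m^{O(\log m)}$ endogenous states and time steps, and a class of $2^{m+o(m)}$ decoders, on which every learner needs $\Omega(2^m)$ episodes. The learner knows the endogenous MDP and the exogenous process. It only has to find out which decoder to trust, and it can do little better than trying them one at a time. Under the same assumption on the decoder class, polynomially many samples suffice if the noise is independent across time, or if the learner can reset to visited states.

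Section 2 defines the setting and Section 3 discusses earlier work. Section 4 gives the construction and Section 5 states the lower bound. Proofs are in the Appendix.

## 2 Exogenous Block MDP Setting

**Notations.** We write $[D]=\{1,\dots,D\}$, $\mathbf 1[\cdot]$ for an indicator, and $\oplus$ for exclusive or. The parity of an integer $a$ is $\bar a$. Bold letters denote sequences.

**Definition 1** (EX-BMDP; Efroni et al., 2022a). The latent state is a pair $(s,\xi)$ whose components are initially independent. Under action $a$, the next latent state has law $T(s'\mid s,a)\,T_\xi(\xi'\mid\xi)$. The agent sees an observation $x\sim q(\cdot\mid s,\xi)$, and distinct latent states have emission distributions with disjoint supports.

We call $s$ the endogenous state and $\xi$ the exogenous state. The time step is part of $s$. We write $S$ for the total number of reachable endogenous states and $H$ for the horizon. Rewards in this paper depend only on $s$. The value of a policy $\pi$ is $V(\pi)$, and $\pi^\star$ is an optimal policy.

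**Definition 2** (Bisimulation). A map $\tau$ on endogenous states is a bisimulation if the reward, and the law of $\tau(s')$ given $(s,a)$, depend on $s$ only through $\tau(s)$.

**Assumption 1** (Realizability up to one irrelevant bit). Each endogenous state is a pair $s=(v,b)$ with $b\in\{0,1\}$. There is a known bisimulation $\tau$ that depends only on $v$. The learner has a finite class $\Phi$ containing a decoder $\phi^\star$ such that $\phi^\star(x)=v$ whenever $x$ is emitted from $((v,b),\xi)$.

**Justification of assumptions.** A lower bound is stronger when the learner is given more. Bisimulation methods aim to recover only $\tau(s)$, and some explicitly separate out information that is controllable but irrelevant to the reward (Wang et al., 2022). Assumption 1 supplies $\tau(s)$ and all but one bit of the rest. That bit may affect other irrelevant coordinates. It does not affect $Q^\star$, or the value of any policy that acts on $\tau(s)$.

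**Goal.** The learner runs $N$ episodes from the start distribution and outputs a policy $\hat\pi$. It may use any history-dependent strategy and unlimited computation. It knows everything except the emission function $q$.

## 3 Scope of Prior Approaches

With known latent dynamics, Assumption 1 gives a class of $|\Phi|$ functions that contains $Q^\star$. We recall what this buys in neighboring settings. Our proofs do not use these results.

**Independent noise.** If $\xi$ is redrawn independently at every step, the model is a Block MDP with $S$ latent states. OLIVE then finds an $\epsilon$-optimal policy with a number of episodes polynomial in $S$, $H$, $\log|\Phi|$, $1/\epsilon$ and the number of actions (Jiang et al., 2017).

**Inverse dynamics.** The PPE algorithm of Efroni et al. (2022a) predicts the action sequence that produced an observation. It needs a class that realizes this predictor, and endogenous dynamics within $1/(4SH)$ of deterministic. Related methods assume deterministic endogenous dynamics (Lamb et al., 2022; Levine et al., 2024) or factored observations (Efroni et al., 2022b). Our instances satisfy the realizability assumption of PPE.

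**Coverability and resets.** The coverability coefficient of an EX-BMDP is at most $S$ times the number of actions (Xie et al., 2023). With resets, bounded coverability and $Q^\star$-realizability give polynomial sample complexity (Mhammedi et al., 2024). Xie et al. ask whether these two conditions suffice without resets. Our theorem implies that they do not, even in an EX-BMDP with a realizable bisimulation.

**Existing lower bounds.** Amortila et al. (2024) show that decoding can be hard when the latent MDP has exponentially many states. Misra et al. (2024) prove hardness of learning EX-BMDP representations from action-free video. Here the endogenous MDP is small and the learner interacts freely.

We borrow two ideas. Randomly encoding a huge state space, so that no state is seen twice, is a standard device (Sekhari et al., 2021; Foster et al., 2022). Hiding a discrepancy from anyone who does not follow a target policy for many consecutive steps appears in the offline lower bound of Jia et al. (2024).

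## 4 A Hard Family of EX-BMDPs

Each observation displays a *node* and a long list of *cards*. One card belongs to the endogenous state. The others are *decoys*, computed from the node and the exogenous state. Each decoder reads one card. The difficulty is that all decoys must appear to respond to the agent, although they can depend on its past actions only through the node.

Fix an integer $G\ge4$ and set
$$m=2^G,\qquad \ell=m+3,\qquad B=(2\ell)^G.$$
Let $A$ be the least power of two that is at least $160mB$. We use actions $\{0,\dots,A-1\}$ and reduce to two actions at the end.

**Definition 3** (Lock). A lock of length $L$ has layers $0,\dots,L$, with action $a_h$ taken at layer $h<L$. Each layer has finitely many nodes and cards, and each card carries a *label*. Layer $0$ has one node and one card. A card of layer $L$ is a pair $(t,F)\in\{0,1\}^2$, with label $t$ and *flag* $F$. The lock specifies:

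- a *label chain* and a *node chain*, which are controlled Markov chains on labels and on nodes;
- a *genuine chain*, which is a controlled Markov chain on triples $(y,c,b)$ of a node, a card and a bit, starting with $b=0$;
- a *decoy*, given by a finitely supported random seed $\omega$, cards $C_h(y,\omega)$, and a predicate $\mathrm{Bad}(\omega,\mathbf a)$.

These must satisfy three conditions.

**(L1)** From every reachable triple, the genuine chain draws the next label according to the label chain.

**(L2)** The flag of $C_L(y,\omega)$ is a function $F(\omega)$ of the seed alone, and its label is at most $F(\omega)$.

**(L3)** For all sequences $\mathbf a,\mathbf y,\mathbf c$ of actions, nodes and cards,
$$P(\mathbf y\mid\mathbf a)\,\Pr_\omega\big[C_h(y_h,\omega)=c_h\text{ for all }h,\text{ and not }\mathrm{Bad}(\omega,\mathbf a)\big]\le K(\mathbf y,\mathbf c\mid\mathbf a).$$
Here $P$ is the law of the node chain, and $K$ is the law of the genuine chain with the bits summed out.

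The *value* $\mathrm{val}$ of a lock is the largest probability with which a policy for the label chain ends at label $1$. Its *flag probability* is $u=\Pr[F(\omega)=1]$. Its *exits* are the nodes of layer $L$. We want a small lock with value near $1$ and exponentially small $u$.

**The base lock.** Set
$$\varepsilon=\frac1A,\qquad \beta=\frac1{16m},\qquad \theta=\frac{\varepsilon(1-\beta)}{\beta}\le\frac1{10B},\qquad p=\varepsilon+(1-\varepsilon)\beta=\beta(1+\theta).$$
Let $w(0)=1$ and $w(1)=-\theta$. For $f\in[-\theta,1]$, let $\mathrm{Coin}(f)$ be the unique law of a bit $\gamma$ with $\mathbb E\,w(\gamma)=f$. Thus $\Pr[\gamma=1]=(1-f)/(1+\theta)$. The interval $[-\theta,1]$ is closed under products.

The base lock has length $m+2$. Its node is the most recent action. In layers $1,\dots,m+1$, a card is its own label. It is either *dark*, or *lit* with an action displayed as a *hint*. The final card is produced by the map
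$$\mathrm{out}(y,\rho,\gamma,e)=\begin{cases}(\mathbf 1[y=\rho],\,1)&\text{if }\gamma=1,\\ (e,\,e)&\text{if }\gamma=0.\end{cases}$$

*Decoy.* Draw uniform hints $\rho_1,\dots,\rho_{m+1}$, bits $d_1,\dots,d_m\sim\mathrm{Ber}(\beta)$ and a bit $e\sim\mathrm{Ber}(\varepsilon)$, all independently. Given these, draw
$$\gamma\sim\mathrm{Coin}\Big(\prod_{i=1}^m w(d_i)\Big).$$
These variables form the seed. The card of layer $1$ is lit with hint $\rho_1$. For $i\in[m]$, the card at node $y$ of layer $i+1$ is lit with hint $\rho_{i+1}$ if $y=\rho_i$ or $d_i=1$, and is dark otherwise. The final card is $\mathrm{out}(y,\rho_{m+1},\gamma,e)$. The predicate Bad holds if, for every $i\in[m]$, we have $a_i=\rho_i$ or $d_i=1$.

*Genuine chain.* Layer $1$ has a lit card and $b=0$. The next $m$ transitions follow the table below. Every lit card gets a fresh uniform hint, and the bit is updated to $b'\sim\mathrm{Coin}(f\,w(b))$.

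| Current card and action | Probability that the next card is lit | $f$ if it is lit | $f$ if it is dark |
|---|---|---|---|
| lit with hint $\rho$, and $a=\rho$ | $1$ | $1-p$ | does not occur |
| lit with hint $\rho$, and $a\ne\rho$ | $\beta$ | $-\theta$ | $1$ |
| dark | $p$ | $0$ | $1$ |

At the last step, a lit card takes its hint as $\rho$ and draws a fresh $\gamma\sim\mathrm{Coin}(0)$. A dark card draws a fresh uniform $\rho$ and takes $\gamma=b$. The final card is $\mathrm{out}(a,\rho,\gamma,e)$ with a fresh $e\sim\mathrm{Ber}(\varepsilon)$, and $b$ is reset to $0$.

**Lemma 1** (Base Lock). *This defines a lock with $u\le1/8$ and $\mathrm{val}\ge1-\theta$. For every fixed $\mathbf a$, we have $\Pr[\mathrm{Bad}(\omega,\mathbf a)]\le8^{-m}$.*

**Two operations on locks.** The *square* runs a lock twice and remembers the first exit. This squares the flag probability, but it also squares the number of exits. The *comb* runs a lock $\ell$ times and forgets each exit. It leaves only $4\ell+1$ exits and roughly doubles the flag probability. Appendix B defines both operations.

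**Lemma 2** (Square and Comb). *Let a lock have length $L$ and at most $E$ exits. Suppose that each layer has at most $M$ nodes, $\lambda$ labels and $\kappa$ cards, where $M\ge4$ and $\kappa\ge\lambda\ge6$. Then its square and its comb are locks with the following parameters. The values are lower bounds, and all other entries are upper bounds.*

| | Length | Nodes | Exits | Labels | Cards | Flag probability | Value |
|---|---|---|---|---|---|---|---|
| Square | $2L$ | $EM$ | $E^2$ | $\lambda+1$ | $2\kappa+2$ | $u^2$ | $\mathrm{val}^2$ |
| Comb | $\ell(L+3)$ | $M+2\ell(\lambda+1)$ | $4\ell+1$ | $\lambda+1$ | $5\kappa$ | $2u+2^{-\ell}$ | $\mathrm{val}^\ell$ |

*In both cases, the seed contains an independent seed for each copy of the given lock. Each copy occupies a fixed time interval, and Bad holds exactly when it holds for some copy on the actions in its interval.*

Let $\mathcal L_0$ be the base lock, and define
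$$\mathcal L_{g+1}=\mathrm{Comb}(\mathrm{Square}(\mathcal L_g)),\qquad g=0,\dots,G-1.$$

**From a lock to an EX-BMDP.** The endogenous MDP is the genuine chain of $\mathcal L_G$, with state $s=(h,y,c,b)$. The only reward is the label at the last layer. Let
$$D=\lceil 2^{m+2}Bm\ln A\rceil .$$
The exogenous state is $\xi=(\nu,\omega_1,\dots,\omega_D)$. It consists of a uniform identifier $\nu\in[2^{3m}]$ and $D$ independent seeds, and it stays constant during an episode.

An emission function is indexed by a slot $j\in[D]$ and a table of bit strings $\mathrm{pad}_{h,\nu}$. It outputs
$$x=\big(h,\ \nu,\ y,\ c^1,\dots,c^D,\ \mathrm{enc}(s,\xi)\oplus\mathrm{pad}_{h,\nu}\big),$$
where $c^j=c$, and $c^i=C_h(y,\omega_i)$ for $i\ne j$. Here $\mathrm{enc}$ is a fixed injective encoding of fixed length. The observation determines $(s,\xi)$, so this is an EX-BMDP.

The class $\Phi$ consists of the decoders $\phi_i(x)=(h,y,c^i)$ for $i\in[D]$. The decoder $\phi_j$ recovers all of $s$ except $b$. By (L1), the layer and the label form a bisimulation. Hence Assumption 1 holds.

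## 5 Theoretical Analysis and Discussion

We now state the main result. Its proof is in Appendix C.

**Theorem 1** (Sample Complexity Lower Bound). *There is an absolute constant $C$ such that the following holds for every $m=2^G$ with $G\ge4$. There are an endogenous MDP with two actions, an exogenous process, a decoder class $\Phi$ and a finite family of emission functions such that:*

1. *$S,H\le 2^{CG^2}$ and $2^m\le|\Phi|\le2^{m+CG^2}$.*
2. *Every resulting EX-BMDP satisfies Assumption 1, has returns in $\{0,1\}$, and has $V(\pi^\star)\ge0.9$.*
3. *In each instance and at each time step, all open-loop action sequences induce the same observation distribution.*
4. *For every learner that uses $N$ episodes, some instance has*
$$\mathbb E\,V(\hat\pi)\le (N+2)\,2^{-m}.$$

Reaching expected value $1/2$ therefore takes $2^{m-1}-2=|\Phi|^{1-o(1)}$ episodes. This is nearly tight, since evaluating the greedy policy of each decoder takes $O(|\Phi|\log|\Phi|)$ episodes. In terms of $n=\max\{S,H,\log|\Phi|\}$, the bound is
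$$N\ge\exp\big(2^{\Omega(\sqrt{\log n})}\big).$$
For every fixed $k$, this eventually exceeds $\exp(\log^k n)$.

By item 3, the Bayes path predictor is uniform, so the realizability assumption of PPE holds. Its assumption of near-determinism also cannot be relaxed very far.

**Corollary 1** (Small Transition Noise). *Fix $\alpha\in(0,1)$. Theorem 1 also holds with the start distribution and every endogenous transition within $H^{-1+\alpha}$ of a point mass in $\ell_1$ distance. In this version, $C$ depends on $\alpha$ and $V(\pi^\star)\ge0.8$.*

**Why does the construction work?** The decoys cannot imitate the genuine chain exactly. If they did, following a decoy would lead it to label $1$ with probability $\mathrm{val}$, which would force $u\ge\mathrm{val}$. The base lock confines the discrepancy to decoys that stay lit for $m$ steps. For most seeds all $d_i$ vanish, so $\gamma=0$. But a single transition from dark to lit makes one factor of $\prod_i w(d_i)$ have conditional mean zero, and then $\gamma=1$ with probability $1/(1+\theta)$. Along any action sequence, almost every decoy that ends lit has had such a transition. The learner can test a decoy by following it, but one episode tests only an exponentially small fraction of them.

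**Why is recursion needed?** Running the base lock $m$ times would give a small flag probability, but would require remembering $m$ exits. An exit cannot simply be forgotten, because a decoy may have succeeded at one exit and failed at another. The comb resolves this by giving every failed card a fair coin flip to recover. Only flagged decoys then depend on the action taken. They are moved to a side branch, where they all share one label.

**What does the missing bit do?** A decoy that was briefly relit is more likely to be flagged than one that stayed dark. The genuine card must reproduce this correlation, and $b$ is the memory that it uses. A decoy cannot display the same memory, because the node has forgotten the actions that revealed it.

**What is not proved.** We do not settle the case in which $\Phi$ decodes the whole endogenous state. The bound exceeds every quasi-polynomial in $S$ and $H$, but it is not exponential in them. The observations are exponentially long, which is allowed because the guarantees in question do not depend on the observation space.

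## 6 Conclusion

Temporally correlated noise changes what a representation must be able to express. With independent noise, the task-relevant state is enough. With correlated noise, omitting one irrelevant endogenous bit can force exhaustive search over the decoder class. A general efficient algorithm for EX-BMDPs must therefore rely on more than bisimulation, such as resets or the ability to model irrelevant effects of actions. The exact growth rate in $S$ and $H$ under Assumption 1 remains to be determined.

## References

- P. Amortila, D. J. Foster, N. Jiang, A. Krishnamurthy, Z. Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904, 2024.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford. Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847; ICLR, 2022a.
- Y. Efroni, D. J. Foster, D. Misra, A. Krishnamurthy, J. Langford. Sample-efficient reinforcement learning in the presence of exogenous information. COLT, 2022b.
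- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- C. Gelada, S. Kumar, J. Buckman, O. Nachum, M. G. Bellemare. DeepMDP: Learning continuous latent space models for representation learning. ICML, 2019.
- R. Givan, T. Dean, M. Greig. Equivalence notions and model minimization in Markov decision processes. Artificial Intelligence, 2003.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- A. Lamb et al. Guaranteed discovery of control-endogenous latent states with multi-step inverse models. arXiv:2207.08229, 2022.
- A. Levine, P. Stone, A. Zhang. Learning a fast mixing exogenous block MDP using a single trajectory. arXiv:2410.03016, 2024.
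- Z. Mhammedi, D. J. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- D. Misra, A. Saran, T. Xie, A. Lamb, J. Langford. Towards principled representation learning from videos for reinforcement learning. arXiv:2403.13765, 2024.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.
- T. Wang, S. S. Du, A. Torralba, P. Isola, A. Zhang, Y. Tian. Denoised MDPs: Learning world models better than the world itself. ICML, 2022.
- T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- A. Zhang, R. McAllister, R. Calandra, Y. Gal, S. Levine. Learning invariant representations for reinforcement learning without reconstruction. ICLR, 2021.

## Appendix

Appendix A proves Lemma 1. Appendix B defines the square and the comb and proves Lemma 2. Appendix C proves Theorem 1 and Corollary 1.

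## A Analysis of the Base Lock

**Conditions (L1) and (L2).** The transition probabilities in the table do not involve $b$. At the last step, a lit card with hint $\rho$ gets label $1$ with probability
$$\frac{\mathbf 1[a=\rho]+\theta\varepsilon}{1+\theta}.$$
A dark card gets label $1$ with probability $\varepsilon$ for either value of $b$. These rules define the label chain and prove (L1). Following the hints gives $\mathrm{val}\ge1/(1+\theta)\ge1-\theta$. The decoy's flag is $\max\{\gamma,e\}$, so (L2) holds.

**Flag probability and Bad.** We have $\mathbb E\,w(d_i)=1-\beta-\beta\theta=1-p$. Hence
$$u\le\frac{1-(1-p)^m}{1+\theta}+\varepsilon\le m\beta+\varepsilon\le\frac18 .$$
For fixed actions, the $m$ events that define Bad are independent, and each has probability $p\le1/8$.

**Condition (L3).** Fix the actions, which determine the nodes. Fix cards $c_1,\dots,c_{m+1}$, and let $\mathcal E$ be the event that the decoy shows them.

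The event $\mathcal E$ imposes separate constraints on the independent blocks
$$(\rho_1,d_1),\ \dots,\ (\rho_m,d_m),\ \rho_{m+1}.$$
Indeed, a lit $c_i$ fixes $\rho_i$, and whether $c_{i+1}$ is lit depends only on $(\rho_i,d_i)$. Multiplying the block probabilities gives a factor $1/A$ for each hint, times the probabilities in the table. So $\mathcal E$ has the same probability as in the genuine chain. Assume that this probability is positive.

Given $\mathcal E$, the $d_i$ are independent. We claim that $\mathbb E[w(d_i)\mid\mathcal E]$ is the table's factor $f_i$ for the transition from $c_i$ to $c_{i+1}$. There are four cases.

1. If $c_{i+1}$ is dark, then $d_i=0$, and the mean is $1$.
2. If $c_i$ is lit and $a_i=\rho_i$, then $d_i$ is unconstrained, and the mean is $1-p$.
3. If both cards are lit and $a_i\ne\rho_i$, then $d_i=1$, and the mean is $-\theta$.
4. If $c_i$ is dark and $c_{i+1}$ is lit, the mean is $0$, because
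$$\mathbb E\big[w(d_i)\,\mathbf 1[\rho_i=a_i\text{ or }d_i=1]\big]=(1-\beta)\varepsilon-\beta\theta=0 .$$

Therefore $\mathbb E[w(\gamma)\mid\mathcal E]=\prod_if_i$. In the genuine chain, the update rule gives $\mathbb E[w(b)\mid c_1,\dots,c_{m+1}]=\prod_if_i$ at layer $m+1$. Thus $\gamma$ and $b$ have the same conditional law.

It remains to compare the final cards.

- If $c_{m+1}$ is dark, then $\rho_{m+1}$ is conditionally uniform and independent of $(\gamma,e)$. The final cards have the same law.
- If $c_{m+1}$ is lit and an earlier card is dark, then some $f_i$ is $0$. So $\gamma\sim\mathrm{Coin}(0)$ conditionally, and the final cards again have the same law.
- If all cards are lit, then Bad holds and the left side of (L3) is zero. ∎

## B Operations on Locks

Let $\mathcal L$ be the given lock. In both operations, $\bot$ is a new absorbing label. The bit $b$ is reset to $0$ when a copy of $\mathcal L$ starts, and is $0$ whenever no genuine copy is running. The predicate Bad is as stated in Lemma 2.

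### B.1 The square

The first $L$ steps are those of $\mathcal L$. They end at an exit $y^1$ with a card $(t^1,F^1)$. In the next $L$ steps, the node is $(y^1,y)$, where $y$ is a node of a second copy. The node chain runs the two copies in sequence.

If $t^1=1$, the card is $(F^1,c)$, where $c$ is a card of the second copy and supplies the label. If $t^1=0$, the card is $(F^1,\bot)$, with label $\bot$. The final card is $(t^1t^2,F^1F^2)$.

The decoy uses independent seeds $\omega^1,\omega^2$ for the two copies. The genuine chain runs the second genuine copy if $t^1=1$. Otherwise it runs only the second node chain, and at the last step it sets $t^2=0$ and draws $F^2\sim\mathrm{Ber}(u)$.

**Proof of Lemma 2 for the square.** Conditions (L1) and (L2) and all parameter bounds follow directly from the definition.

For (L3), also record $(t^2,F^2)$ when $t^1=1$, and record $F^2$ when $t^1=0$. Since the seeds are independent, both sides factor into one term per half. Condition (L3) for $\mathcal L$ compares the first terms. It also compares the second terms when $t^1=1$. When $t^1=0$, drop the requirement that the second copy is not Bad, and the second terms become equal. Summing over the additional record proves (L3). ∎

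### B.2 The comb

The comb has $\ell$ phases of $L+3$ steps each.

**Label chain.** Each phase starts with label $\top$ or $\bot$, and the first starts with $\top$. From $\top$, a phase proceeds as follows.

1. *Run* ($L$ steps). Follow the label chain of $\mathcal L$, ending at $t\in\{0,1\}$.
2. *Hint* (one step). If $t=1$, the label becomes a fair bit $\rho$. Otherwise it becomes dark.
3. *Merge* (one step). Let $z=\bar a$. Set $o=\mathbf 1[z=\rho]$ if there is a hint, and let $o$ be a fair bit otherwise. The label becomes $(o,r)$ for a fresh fair bit $r$.
4. *Sort* (one step). The label becomes $\top$ if $o=1$ and the parity of this step's action is $r$. Otherwise it becomes $\bot$.

At the last layer we identify $\top$ with $1$ and $\bot$ with $0$.

**Node chain.** Nodes lie on the *spine* or on a *tooth*, and the chain starts on the spine. In phase $i$ on the spine, Run follows the node chain of $\mathcal L$, and Hint keeps the node. Merge moves to the node $(z,k)$ for a fresh fair bit $k$, forgetting the exit of $\mathcal L$.

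At Sort, the chain moves to the single starting spine node of the next phase if $\bar a=k$. Otherwise it enters tooth $(i,z)$ and stays there. A node of that tooth is $(i,z,\tilde t)$, where $\tilde t$ starts at $\top$ and follows the comb's label chain.

**Decoy.** The seed consists of independent triples $(\omega^i,\rho^i,e^i)$ for $i\in[\ell]$. Here $\omega^i$ is a seed of $\mathcal L$, and $\rho^i,e^i$ are independent fair bits. Write $F^i$ for the flag of $\omega^i$.

Define a *status* $\sigma_i\in\{\mathrm{open},0,1\}$, starting from $\sigma_0=\mathrm{open}$. The values $0$ and $1$ are permanent. If $\sigma_{i-1}$ is open, then
$$\sigma_i=\begin{cases}1&\text{if }F^i=1,\\ \mathrm{open}&\text{if }F^i=0\text{ and }e^i=1,\\ 0&\text{if }F^i=0\text{ and }e^i=0.\end{cases}\tag{1}$$
The comb's flag is $\mathbf 1[\sigma_\ell\ne0]$.

In the pairs below, the first entry is the label. On the spine in phase $i$, the card is $(\bot,\sigma_{i-1})$ if $\sigma_{i-1}$ is not open. If it is open, the card is:

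- $(\top,\mathrm{open})$ at the start of the phase;
- the decoy card of $\mathcal L$ with seed $\omega^i$ during Run;
- $(\rho^i,F^i)$ after Hint if that decoy has label $1$ at the current exit, and $(\mathrm{dark},F^i)$ otherwise;
- $((o,r),\sigma_i)$ at the node $(z,k)$ after Merge, where
$$r=k\oplus F^i,\qquad o=\begin{cases}\mathbf 1[z=\rho^i]&\text{if }F^i=1,\\ e^i&\text{if }F^i=0.\end{cases}\tag{2}$$

At the tooth node $(i,z,\tilde t)$, the card is $(\tilde t,\sigma_i)$ if
$$\sigma_{i-1}=\mathrm{open},\qquad F^i=1,\qquad \rho^i=z,\tag{3}$$
and is $(\bot,\sigma_i)$ otherwise. At the last layer, the status is replaced by the comb's flag. Every card is a function of the layer, the node and the seed, as required.

**Genuine chain.** During Run in a spine phase that starts open, use the genuine chain of $\mathcal L$, ending with a card $(t,F)$. At all other times the node follows the comb's node chain.

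In such a phase, Hint follows the label rule and keeps $F$ on the card. Merge draws $o$ by the label rule, sets $r=k\oplus F$, and computes the status from (1) with $(F,o)$ in place of $(F^i,e^i)$. Sort follows the label rule and keeps the status.

A card with label $\bot$ stays unchanged. On a tooth, any other card copies $\tilde t$ and keeps its status. At the last step, the status is replaced by a flag. This flag is drawn from the conditional law of $\mathbf 1[\sigma_\ell\ne0]$ given that $\sigma_i$ equals the current status, where $i$ is the last phase run on the spine.

**Proof of Lemma 2 for the comb.**

*Condition (L1).* During Run on the spine, it is inherited from $\mathcal L$. At Merge on the spine, $r=k\oplus F$ is fair and independent of $o$. On a tooth, the label is either $\bot$ or $\tilde t$, and both follow the label chain. All other steps use the label rule directly.

*Condition (L2).* A final label $1$ on the spine requires $\sigma_\ell=\mathrm{open}$. On a tooth it requires (3), which gives $\sigma_\ell=1$. In both cases the flag is $1$.

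*Condition (L3).* We first check that the decoy obeys the Sort rule in a spine phase that starts open.

- If $\bar a=k$, then by (2) the rule gives $\top$ exactly when $F^i=0$ and $e^i=1$. This is the condition $\sigma_i=\mathrm{open}$, which defines the next spine card.
- If $\bar a\ne k$, the rule gives $\top$ exactly when $F^i=1$ and $\rho^i=z$. This is condition (3), which defines the tooth card.

Now fix sequences of actions, nodes and cards. Given the card at the start of spine phase $i$, the decoy's cards in that phase depend only on the nodes and the $i$th triple. Its cards on a tooth, apart from the final flag, are determined by the nodes and the card at entry. Its final flag is determined by the last status and the triples after the last spine phase. If the last spine phase is phase $\ell$, this status is already displayed after Merge.

Drop the requirement "not Bad" for every copy of $\mathcal L$ that is not run in an open spine phase. This can only increase the left side of (L3). By independence of the triples, the result is a product of one factor per spine phase, the node probabilities on the tooth, and the conditional probability of the flag. The genuine probability has the same product form. The tooth factors, the flag factors and the factors of phases that do not start open agree by definition.

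In an open spine phase, (L3) for $\mathcal L$ compares the Run factors. Condition on $\omega^i$, and let $(t,F^i)$ be the card that ends Run. By (L2), there are three cases.

1. If $t=1$, then $F^i=1$. The displayed hint $\rho^i$ is fair, and $o=\mathbf 1[z=\rho^i]$.
2. If $t=0$ and $F^i=1$, then $\rho^i$ has not been displayed, so $o$ is fair.
3. If $t=0$ and $F^i=0$, then $o=e^i$ is fair.

In each case, the hint, $o$, $r$ and the status have the same joint law as in the genuine chain. Sort is deterministic and was checked above. This proves (L3).

*Parameters.* We have $\Pr[\sigma_i=\mathrm{open}]\le2^{-i}$. So the flag probability is at most
$$\sum_{i=1}^{\ell}2^{-(i-1)}u+2^{-\ell}\le2u+2^{-\ell}.$$
Playing optimally in each Run and then obeying $\rho$ and $r$ gives value at least $\mathrm{val}^\ell$.

Each layer has at most $\lambda+1$ labels. The spine has at most $M$ nodes per layer, and there are $2\ell$ teeth with at most $\lambda+1$ nodes each. The last layer has one spine node and at most two nodes per tooth. Finally, a layer has at most $\max\{\kappa,6\}+3(\lambda+1)\le5\kappa$ cards. ∎

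## C Proof of the Lower Bound

### C.1 Parameters of the final lock

The lock $\mathcal L_G$ contains $B=(2\ell)^G$ copies of the base lock. Since $G\ge4$,
$$B\le 2^{G(G+2)}\le 4^m/4 .$$
In particular, $A=2^{O(G^2)}$. By Lemmas 1 and 2, the value of $\mathcal L_G$ is at least $(1-\theta)^B\ge0.9$.

We show by induction that the flag probability of $\mathcal L_g$ satisfies $u_g\le 2^{-2^g}/4$. This holds for $g=0$. For $g<G$,
$$u_{g+1}\le2u_g^2+2^{-m-3}\le\tfrac18\,2^{-2^{g+1}}+\tfrac18\,2^{-2^{g+1}}.$$
Hence $u_G\le2^{-m}/4$.

Lemma 2 also gives
$$L_{g+1}+3\le2\ell(L_g+3),\qquad \lambda_g\le A+1+2g\le2A,\qquad \kappa_{g+1}\le20\kappa_g .$$
The base lock has $A$ nodes per layer, and every later lock has at most $4\ell+1$ exits. Therefore
$$M_1\le A^2+4\ell A,\qquad M_{g+1}\le(4\ell+1)M_g+4\ell A\quad\text{for }g\ge1.$$
Thus $L_G$, $M_G$ and $\kappa_G$ are all $2^{O(G^2)}$. The same holds for $S\le2(L_G+1)M_G\kappa_G$. Also, $2^m\le D\le2^{m+O(G^2)}$.

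### C.2 Proof of Theorem 1

We first prove item 4 for the instances with $A$ actions. We may assume $N+1\le2^m$, since the claim is trivial otherwise. Draw the slot $j$ and all pads independently and uniformly. Run $\hat\pi$ as episode $N+1$. The average of $\mathbb E\,V(\hat\pi)$ over instances is at most the probability that some reward occurs in these $N+1$ episodes.

**First step: removing the pads.** Consider the experiment in which every episode uses fresh pads. It can be coupled to agree with the real experiment unless an identifier $\nu$ repeats. A repeat has probability at most $(N+1)^22^{-3m}\le2^{-m}$.

With fresh pads, the identifiers and padded strings are uniform and independent of everything else. We treat them as part of the learner's random coins and fix those coins. Let $\Pr_j$ denote the resulting experiment with true slot $j$.

**Second step: comparison with a null experiment.** In the null experiment $\Pr_0$, the node follows the node chain, all $D$ slots show decoys with fresh independent seeds in each episode, and all rewards are zero. Call slot $j$ *exposed* in an episode if $F(\omega_j)=1$, or if $\mathrm{Bad}(\omega_j,\mathbf a)$ holds for the actions played.

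Fix a transcript of the $N+1$ episodes that has zero rewards and is consistent with the learner. Each action is determined by the preceding transcript. We may therefore compute its probability as if its actions were fixed in advance.

Under $\Pr_0$, the probability of this transcript with slot $j$ never exposed is the product over episodes of
$$P(\mathbf y\mid\mathbf a)\,\Pr[\text{a decoy shows }\mathbf c^j\text{ and is not exposed}]\prod_{i\ne j}\Pr[\text{a decoy shows }\mathbf c^i].$$
Suppose that this product is positive. By (L2), every $\mathbf c^j$ then ends with label $0$, so the zero rewards are also correct under $\Pr_j$. The probability of the transcript under $\Pr_j$ is the product over episodes of
$$K(\mathbf y,\mathbf c^j\mid\mathbf a)\prod_{i\ne j}\Pr[\text{a decoy shows }\mathbf c^i].$$
By (L3), the second product is at least the first. Summing over transcripts gives
$$\Pr\nolimits_j[\text{some reward occurs}]\le\Pr\nolimits_0[\text{slot }j\text{ is exposed in some episode}].\tag{4}$$

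**Third step: counting exposed slots.** Fix an episode and one copy of the base lock. For a sequence $\mathbf a$ of the $m$ relevant actions, let $Z(\mathbf a)$ count the slots for which this copy is Bad. By Lemma 1, $Z(\mathbf a)$ is a sum of $D$ independent indicators, each of mean at most $8^{-m}$. Jensen's inequality gives
$$\mathbb E\max_{\mathbf a}Z(\mathbf a)\le\ln\sum_{\mathbf a}\mathbb E\exp Z(\mathbf a)\le m\ln A+2D\,8^{-m}.$$
The maximum covers the learner's adaptive choice of actions. We sum over the $B$ copies and add the flagged slots. The expected fraction of slots exposed in one episode is at most
$$u_G+\frac{Bm\ln A}{D}+2B\,8^{-m}\le\Big(\frac14+\frac14+\frac12\Big)2^{-m}=2^{-m}.$$

Now average (4) over $j$ and the coins, and add the probability of a repeated identifier. The average of $\mathbb E\,V(\hat\pi)$ is at most $(N+2)2^{-m}$. Some instance therefore satisfies this bound.

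**Fourth step: two actions.** Replace each transition by $\log_2A$ binary steps. Add to the state a buffer and a fair mask bit that is redrawn at every step. Each binary action is XORed with the current mask and appended to the buffer. When the buffer is full, execute the action that it encodes and clear it. Append the buffer and the mask to the observation, to each decoder's output and to the bisimulation.

Assumption 1 still holds. The agent sees the mask, so the optimal value is unchanged. A learner for the new instances can be simulated on the old ones with the same number of episodes, by generating the masks internally. Hence item 4 carries over. The number of states grows by a factor $O(A)$, so item 1 holds.

Under any fixed action sequence, the buffered bits are independent and fair. The law of $(s,\xi)$ at each step is therefore the same for all such sequences. This proves item 3. ∎

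### C.3 Proof of Corollary 1

Prepend a deterministic start state whose transition draws the original start state. Let $H_0$ be the resulting horizon, and set $\eta=H_0^{-2/\alpha}$.

After each action, store the masked action bit and insert $\lceil(2/\eta)\ln(10H_0)\rceil$ waiting steps in which actions are ignored. In each waiting step, a pending transition is executed with probability $\eta/2$. If it is never executed, the state is frozen and marked as failed, with no reward. The new state variables are added to the observation, the decoders and the bisimulation.

Every transition is now within $\eta$ of a point mass in $\ell_1$ distance. The probability of any failure is at most $1/10$, so $V(\pi^\star)\ge0.81$. The waiting times are independent of everything else and can be simulated by the learner. Thus items 3 and 4 persist.

The new horizon satisfies $H\le H_0^2/\eta=\eta^{-(1+\alpha)}$. Hence $\eta\le H^{-1/(1+\alpha)}\le H^{-1+\alpha}$. For fixed $\alpha$, both $S$ and $H$ remain $2^{O(G^2)}$. ∎
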